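\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}

\begin{document}

\title{A Short Proof of the Central Limit Theorem\\ for a Markovian Bike Sharing Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a bike sharing system with a large number $N$ of stations, the proportions of stations holding $0,1,\dots,K$ bikes stay close to the solution of a differential equation. For a Markovian model, Tao and Pender gave a functional central limit theorem in which the deviations converge to an Ornstein--Uhlenbeck process. We derive this limit from one Taylor expansion of the generator. The expansion identifies the finite dimensional distributions and also supplies the moment bound for tightness, so we use no law of large numbers, martingale central limit theorem or Donsker theorem. We assume bounded rates and capacities, convergent parameters, and convergence in distribution of the initial fluctuations, resolved by station type. The original statement omits a deterministic centering term, which vanishes in the limit when the parameters converge at rate $o(N^{-1/2})$. With this term included, no rate of convergence is needed.
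\end{abstract}

\section{Introduction}

A bike sharing system fails a rider when she finds no bike at the start of her trip or no free dock at the end of it. An operator therefore wants to know how many stations will be empty or full, and how far these numbers may stray from their predicted values. The stations draw on a common fleet, so they cannot be studied one at a time. However, the proportions of stations with each inventory level approximately follow a differential equation, called the mean field limit. The main theorem of \citet[Theorem 5.1]{TP} describes the error: after multiplication by $\sqrt N$, it converges to an Ornstein--Uhlenbeck (OU) process.

The usual proofs of such a theorem compare the current state with one fixed solution of the differential equation. They show that the two are close, prove or import a functional limit theorem for the noise, and then show that the drift may be replaced by its linearization.

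In this paper we follow the \emph{forecast} instead: the value obtained by running the differential equation from the current state up to the time of observation. The drift does not move the forecast, so there is no drift to linearize. If we scale the forecast by $\sqrt N$, add half of the variance still to come, and exponentiate, we get a martingale up to a relative error $O(N^{-1/2})$. This holds at every state, so we never need to know where the process is. Taking expectations gives the Gaussian Laplace transform.

\subsection{Main Contributions of Paper}

\begin{itemize}
\item We prove the functional central limit theorem from a single estimate, Theorem~\ref{laplace}. Beyond basic Markov chain and Gaussian calculus, the proof uses the smoothness of the flow of a differential equation and two general criteria for weak convergence. The functional law of large numbers is a consequence.
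\item We determine the centering. As printed, the theorem of \citep{TP} is false when, for example, the fleet has $N+\lfloor\sqrt N\rfloor$ bikes. Given convergent parameters and convergent initial fluctuations in each class of stations, we obtain the same OU limit after subtracting an explicit deterministic term, without the two rate hypotheses of \citep{TP}. The printed conclusion holds exactly when this term tends to zero.
\item The same proof allows each station its own arrival rate, routing probability and capacity. Here the rates and capacities must be bounded, and the initial fluctuations must converge in a negative Sobolev norm, which is ordinary convergence when there are finitely many types.
\end{itemize}

\subsection{Organization of Paper}

Section~\ref{history} compares the argument with earlier ones, and Section~\ref{model} sets up the model. Section~\ref{meanfield} proves the estimate, from which Section~\ref{diffusion} deduces the limit theorem. Section~\ref{ext} treats general station parameters, with the verifications in the Appendix. Section~\ref{conc} concludes.

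\section{History and Literature Review}\label{history}

The mean field analysis of bike sharing with finite stations is due to \citet{FG} and, for unequal stations, to \citet{FGM}. \citet{TP} added the diffusion limit. They first prove a functional law of large numbers. They then compute the martingale brackets and prove their convergence, obtain a maximal second moment bound, apply the martingale functional central limit theorem, verify tightness, and control the linearization error. The same plan is used for related models in \citep{TP2,PTW}.

With finitely many classes of stations, the model is a density dependent Markov chain, and central limit theorems for such chains go back to \citet{Kurtz}. The shortest earlier proof we know is the one in \citet[Chapter 11]{EK}. It represents the chain by time-changed Poisson processes, proves the law of large numbers, applies Donsker's theorem, passes to the limit in the random clocks, and linearizes the drift. Both routes thus import a functional limit theorem for the noise, whose own proof needs a tightness argument and an identification of the limit (see \citet{Whitt}), and then transfer it to the chain. We carry out those two steps directly on the chain, and there is nothing to transfer. The price is that we differentiate the flow three times, which is harmless because the rates are polynomials.

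The ingredients of our argument are known. Applying the generator to a function of the mean field flow is the method by which \citet{Kol} and \citet{Gast} obtain $O(1/N)$ errors for expectations, and \citet{AG} extend it to heterogeneous populations. \citet{JT} and \citet{BD} use it to prove central limit theorems for interacting diffusions, and they separate the initial fluctuation from the dynamic one as we do. Our exponential test function is a second order truncation of the WKB ansatz of \citet{KMK}. What we add is the observation that this one function, with the variance treated as a function of the current state, yields a complete proof of the functional theorem.

\section{Bike-Sharing Queueing Model}\label{model}

There are $N$ stations with $K$ docks each, and $M=M_N$ bikes. Riders reach station $i$ as a Poisson process of rate $\lambda_i>0$ and take a bike if there is one. A ride lasts an exponential time of mean one and ends at a uniformly chosen station. If that station is full, a new ride begins. All these choices are independent. Table~\ref{notation} lists the notation.

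\begin{table}[ht]
\centering
\caption{Notation}\label{notation}
\begin{tabular}{ll}
\hline\hline
$X_i(t)$ & Inventory of station $i$ at time $t$\\
$\gamma_N=M/N$ & Fleet size per station\\
$\Lambda_N=\min_i\lambda_i$ & Smallest arrival rate\\
$r_i=\Lambda_N/\lambda_i$ & Relative utilization, or class, of station $i$\\
\hline
\end{tabular}
\end{table}

Throughout, $\Lambda_N\to\Lambda$ and $\gamma_N\to\gamma$, and $L$ is an upper bound for both sequences. Until Section~\ref{ext}, the $r_i$ lie in a fixed finite subset of $(0,1]$.

\subsection{An Empirical Measure Model}

We record the empirical measure and carry the two parameters along as coordinates that never move:
\[
Y^N_t(r,n)=\frac1N\sum_{i=1}^N\mathbf 1\{r_i=r,\ X_i(t)=n\},\qquad Z^N_t=(Y^N_t,\Lambda_N,\gamma_N).
\]
Write $z=(y,\ell,g)$ for a point of the resulting Euclidean space $\HH$, and identify $y$ with $(y,0,0)$. The number of bikes in transit per station is $c(z)=g-\sum_{r,n}n\,y(r,n)$. The chain $Z^N$ jumps from $z$ to $z+v/N$ at rate $Nq(z,v)$, where
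\[
\begin{array}{lll}
\text{pickup }(n>0): & v=\mathbf 1_{(r,n-1)}-\mathbf 1_{(r,n)},\quad & q(z,v)=(\ell/r)\,y(r,n),\\[2pt]
\text{return }(n<K): & v=\mathbf 1_{(r,n+1)}-\mathbf 1_{(r,n)}, & q(z,v)=c(z)\,y(r,n).
\end{array}
\]
Its generator is $\mathcal L_NF(z)=N\sum_v q(z,v)\,[F(z+v/N)-F(z)]$. Define the drift and the variance rate by
\begin{equation}\label{ba}
b(z)=\sum_v q(z,v)\,v,\qquad a(z,\theta)=\sum_v q(z,v)\,(\theta\cdot v)^2,
\end{equation}
and let $E=\{z:\ y\text{ is a probability vector},\ \ell,g\in[0,L],\ c(z)\ge0\}$. We need only the following facts about the model.

\begin{proposition}\label{props}
\leavevmode
\begin{itemize}
\item[(a)] $E$ is compact and convex, and $z+\epsilon b(z)\in E$ for all $z\in E$ once $\epsilon>0$ is small enough.
\item[(b)] From any initial state, $Z^N$ can reach only finitely many states, all in $E$. At these states, $|v|$ and $\sum_vq(z,v)$ are bounded by a constant independent of $N$ and $z$.
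\item[(c)] The maps $b$ and $a$ are continuous polynomials, and each $\theta\cdot b(z)$ is a polynomial in finitely many linear functionals $\eta\cdot z$.
\end{itemize}
\end{proposition}

\begin{proof}
The step $z\mapsto z+\epsilon b(z)$ preserves $\ell$, $g$ and the total mass of $y$. It removes at most a fraction $\epsilon(L/r+L)$ of $y(r,n)$ and at most a fraction $\epsilon$ of $c(z)$. The rest is immediate from the definitions.
\end{proof}

\subsection{Preliminaries of Weak Convergence}

We write $\Rightarrow$ for convergence in distribution. For processes it refers to the Skorokhod $J_1$ topology on $\mathbb D(\R_+,\R^d)$. We use two standard criteria.

\paragraph{Laplace transforms \citep{Curtiss}.} If random vectors satisfy $\E e^{\theta\cdot U_N}\to\E e^{\theta\cdot U}<\infty$ for every $\theta$, then $U_N\Rightarrow U$. (The vector case follows from the scalar one by the Cram\'er--Wold device.)

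\paragraph{Aldous's criterion \citep{Aldous}, {\citep[Chapter 16]{Kal}}.} Suppose that the finite dimensional distributions of $U^N\in\mathbb D(\R_+,\R^d)$ converge to those of a continuous process $U$. Suppose also that $U^N_{\tau_N+\delta_N}-U^N_{\tau_N}\to0$ in probability for all uniformly bounded stopping times $\tau_N$ and all positive constants $\delta_N\to0$. Then $U^N\Rightarrow U$.

\section{Mean Field Limit}\label{meanfield}

The mean field equation is $\dot z_t=b(z_t)$. To have solutions from every point, we cut $b$ off smoothly outside an open ball containing $E$. A smooth vector field with bounded derivative, on a Euclidean or Hilbert space, has a global flow $\phi_t(z)$ that is smooth in $(t,z)$, and the derivative $\phi_t'(z)$ in $z$ satisfies
\begin{equation}\label{variational}
\partial_t\phi_t'(z)=b'(\phi_t(z))\,\phi_t'(z),\qquad \phi_0'(z)=I;
\end{equation}
see \citep[Chapter XIV]{Lang}. By Proposition~\ref{props}(a), Euler's approximations started in $E$ stay in $E$, so $\phi_t(E)\subset E$ for $t\ge0$.

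We compare the chain with the solution started from its own initial state:
\[
G^N_t=\sqrt N\,\bigl(Z^N_t-\phi_t(Z^N_0)\bigr).
\]
Fix times $0=t_0<t_1<\dots<t_J\le T$ and vectors $\theta_1,\dots,\theta_J$. For $0\le s\le t_J$ put
\begin{equation}\label{hV}
h_s(z)=\sum_{j:\,t_j>s}\theta_j\cdot\phi_{t_j-s}(z),\qquad
V_s(z)=\frac12\int_s^{t_J}a\bigl(\phi_{u-s}(z),(\nabla h_u)(\phi_{u-s}(z))\bigr)\,du .
\end{equation}
Thus $h_s(z)$ forecasts the remaining observations from the state $z$ at time $s$, and $V_s(z)$ plays the role of half the remaining variance. We write $\E_z$ for expectation when $Z^N_0=z$.

\begin{theorem}[Laplace Transform of the Mean Field Error]\label{laplace}
For every $N$ and every state $z$ of the chain $Z^N$,
\[
\Bigl|\,\log\E_z\exp\Bigl(\sum_{j=1}^J\theta_j\cdot G^N_{t_j}\Bigr)-V_0(z)\Bigr|\le\frac{C}{\sqrt N},
\]
where $C$ depends only on the model, on $T$, and on an upper bound for $\sum_j|\theta_j|$.
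\end{theorem}

\begin{proof}
On each interval $t_{j-1}\le s<t_j$, the functions $h$ and $V$ are smooth in $(s,z)$. They and their first two derivatives in $z$ are bounded on $E$ by a constant of the stated kind, because $\phi$ and its derivatives are bounded on the compact set $[0,T]\times E$. Along any solution $z_s$ of the mean field equation, $h_s(z_s)$ is constant on such an interval, and $V_s(z_s)=\frac12\int_s^{t_J}a(z_u,\nabla h_u(z_u))\,du$. Differentiating in $s$ gives
\begin{equation}\label{transport}
\partial_sh+b\cdot\nabla h=0,\qquad \partial_sV+b\cdot\nabla V+\tfrac12a(z,\nabla h)=0 .
\end{equation}

Let $F_s=\exp(\sqrt N\,h_s+V_s)$. For a jump from $z$ to $z+v/N$, Taylor's formula in the convex set $E$ gives
\[
\frac{F_s(z+v/N)}{F_s(z)}-1=\frac{v\cdot\nabla h}{\sqrt N}+\frac{v\cdot\nabla V+\frac12(v\cdot\nabla h)^2}{N}+O(N^{-3/2}).
\]
Multiply by $Nq(z,v)$, sum over $v$, and add $\partial_sF/F$:
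\begin{equation}\label{key}
\frac{(\partial_s+\mathcal L_N)F}{F}
=\sqrt N\,\bigl(\partial_sh+b\cdot\nabla h\bigr)+\bigl(\partial_sV+b\cdot\nabla V+\tfrac12a(z,\nabla h)\bigr)+O(N^{-1/2}).
\end{equation}
By \eqref{transport}, only the error term remains. Now consider
\[
\psi(s)=\E_z\Bigl[\exp\Bigl(\sqrt N\sum_{j\ge1:\,t_j\le s}\theta_j\cdot Z^N_{t_j}\Bigr)\,F_s(Z^N_s)\Bigr].
\]
Between consecutive times $t_j$, the Markov property, Kolmogorov's forward equation and \eqref{key} give $|\psi'|\le CN^{-1/2}\psi$. At $t_j$ the function $\psi$ is continuous, since the $j$th term simply passes from $h$ to the first factor and the chain almost surely does not jump at $t_j$. Hence $\log\psi(t_J)=\log\psi(0)+O(N^{-1/2})$. As $F_{t_J}=1$, this reads
\[
\log\E_z\exp\Bigl(\sqrt N\sum_j\theta_j\cdot Z^N_{t_j}\Bigr)=\sqrt N\sum_j\theta_j\cdot\phi_{t_j}(z)+V_0(z)+O(N^{-1/2}).\qedhere
\]
\end{proof}

Take $J=1$ and $\theta_1=\pm\eta$, and use $x^2\le e^x+e^{-x}$. For every $\eta$ and $T$ we obtain
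\begin{equation}\label{moment}
\sup_{N,\,z}\ \sup_{t\le T}\ \E_z(\eta\cdot G^N_t)^2<\infty ,
\end{equation}
which is the mean field limit with mean square error $O(1/N)$.

\section{Diffusion Limit}\label{diffusion}

Let $z_0=(y_0,\Lambda,\gamma)\in E$ and $\bar z^N=(y_0,\Lambda_N,\gamma_N)$. Let $y_t$ and $y^N_t$ be the $y$-components of $z_t=\phi_t(z_0)$ and of $\phi_t(\bar z^N)$. These are the mean field solutions from $y_0$ with the limiting and with the actual parameters. Define
\[
D^N_t=\sqrt N\,(Y^N_t-y_t),\qquad e^N_t=\sqrt N\,(y^N_t-y_t).
\]
The term $e^N$ is deterministic, and it is zero if $\Lambda_N=\Lambda$ and $\gamma_N=\gamma$.

Let $W$ be a continuous centered Gaussian martingale with $W_0=0$ and brackets $\langle\theta\cdot W\rangle_t=\int_0^ta(z_s,\theta)\,ds$. Given $D_0$ independent of $W$, the OU process is the unique solution of the linear equation
\begin{equation}\label{OU}
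D_t=D_0+\int_0^tb'(z_s)D_s\,ds+W_t .
\end{equation}
The parameter coordinates of $D$ will be zero, so only the derivative of $b$ in $y$ enters. By \eqref{variational} and variation of constants,
\begin{equation}\label{solution}
D_t=\phi_t'(z_0)D_0+G_t,\qquad G_t=\int_0^t\phi'_{t-s}(z_s)\,dW_s .
\end{equation}

\begin{theorem}[Functional Central Limit Theorem]\label{clt}
In the model of Section~\ref{model}, suppose that $\Lambda_N\to\Lambda$, $\gamma_N\to\gamma$ and $D^N_0\Rightarrow D_0$. Then
\[
D^N-e^N\Rightarrow D .
\]
If moreover $\sqrt N(\Lambda_N-\Lambda)\to0$ and $\sqrt N(\gamma_N-\gamma)\to0$, then $D^N\Rightarrow D$.
\end{theorem}

The proof has two steps, one for each term of \eqref{solution}. We first treat the noise, and then add the initial fluctuation.

\begin{lemma}\label{noise}
If the initial states $Z^N_0$ are deterministic and tend to $z_0$ along some sequence of values of $N$, then $G^N\Rightarrow G$ along that sequence.
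\end{lemma}

\begin{proof}
By \eqref{hV} and \eqref{solution}, $\sum_j\theta_j\cdot G_{t_j}=\int_0^{t_J}\nabla h_s(z_s)\cdot dW_s$. This is a centered Gaussian variable with variance $2V_0(z_0)$. Since $V_0$ is continuous, Theorem~\ref{laplace} shows that the Laplace transforms of the finite dimensional distributions converge, and hence so do the distributions.

To check Aldous's criterion, fix $\theta$ and put $\xi_s=\sqrt N\,\theta\cdot[b(Z^N_s)-b(\phi_s(Z^N_0))]$. By Proposition~\ref{props}(c), $|\xi_s|\le C\sum_k|\eta_k\cdot G^N_s|$ for finitely many vectors $\eta_k$, so $\E\xi_s^2$ is bounded on $[0,T]$ by \eqref{moment}. By Dynkin's formula, $\theta\cdot G^N_t-\int_0^t\xi_s\,ds$ is a martingale, and its bracket grows at the bounded rate $a(Z^N_t,\theta)$. For a stopping time $\tau$ and a constant $\delta>0$ with $\tau+\delta\le T$, the Cauchy--Schwarz inequality and optional stopping give
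\[
\E\bigl(\theta\cdot G^N_{\tau+\delta}-\theta\cdot G^N_\tau\bigr)^2\le2\delta\int_0^T\E\xi_s^2\,ds+2C\delta=O(\delta),
\]
uniformly in $N$ and $\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{clt}]
We have $Z^N_0\to z_0$ in probability. Since Lemma~\ref{noise} holds for every sequence of initial states tending to $z_0$, it follows that $\E[f(G^N)\mid Z^N_0]\to\E f(G)$ in probability for every bounded continuous $f$. As $D^N_0$ is a function of $Z^N_0$, we get $(D^N_0,G^N)\Rightarrow(D_0,G)$ with $D_0$ and $G$ independent. Next, $Z^N_0=\bar z^N+D^N_0/\sqrt N$, so
\[
D^N_t-e^N_t=\sqrt N\bigl(Z^N_t-\phi_t(\bar z^N)\bigr)
=G^N_t+\Bigl(\int_0^1\phi_t'\bigl(\bar z^N+uD^N_0/\sqrt N\bigr)\,du\Bigr)D^N_0 .
\]
By continuity of $\phi'$, the integral tends to $\phi_t'(z_0)$ in probability, locally uniformly in $t$. The right side therefore converges in distribution to the process \eqref{solution}. The last assertion follows because $\sup_{t\le T}|e^N_t|\le C\sqrt N\,|\bar z^N-z_0|$.
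\end{proof}

The convergence $G^N\Rightarrow G$ used only that $Z^N_0\to z_0$ in probability. Under that hypothesis alone, it gives $\sup_{t\le T}|Y^N_t-y_t|\to0$ in probability, which is the functional law of large numbers \citep[Theorem 4.1]{TP}.

\subsection{Comparison with the Original Statement}

Summing over $r$ gives the $\R^{K+1}$-valued process of \citep{TP}. Three points in the statement there need care.

First, with several classes the drift depends on the array $y(r,n)$ and not only on its sums over $r$. Equation \eqref{OU} and the hypothesis on $D^N_0$ must therefore be read in the coordinates $(r,n)$, which are also the coordinates of the Jacobian in \citep[Proposition 5.6]{TP}.

Second, let $W(n)=\sum_rW(r,n)$. Polarizing \eqref{ba} gives
\[
\langle W(n),W(n+1)\rangle_t=-\int_0^t\sum_r\Bigl(\frac{\Lambda}{r}\,y_s(r,n+1)+c(z_s)\,y_s(r,n)\Bigr)ds
\]
and $\langle W(n),W(n')\rangle=0$ for $|n-n'|>1$. The bracket $\langle W(n)\rangle$ grows at the rate of flow into level $n$ plus the rate of flow out of it. These are the brackets of \citep{TP}, where $b_+$ and $b_-$ must be read as inflow and outflow, as they are in the proof of Lemma 5.2 of that paper.

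Third, \citep{TP} asserts $D^N\Rightarrow D$ when $\sqrt N(\Lambda_N-\Lambda)$ and $\sqrt N(\gamma_N-\gamma)$ are merely bounded above. The next result shows that Theorem~\ref{clt} gives this conclusion in every case in which it is true.

\begin{proposition}[The Centering Term]\label{centering}
Suppose that $\Lambda_N\to\Lambda$, $\gamma_N\to\gamma$ and $D^N_0\Rightarrow D_0$, and let $\pi$ be a linear map, such as summation over $r$. Then $\pi D^N\Rightarrow\pi D$ if and only if $\pi e^N\to0$ locally uniformly. If $\sqrt N(\Lambda_N-\Lambda)\to\alpha$ and $\sqrt N(\gamma_N-\gamma)\to\beta$ with $\alpha,\beta\in\R$, then $D^N\Rightarrow D+e$, where
\[
\dot e_t=\partial_yb(z_t)\,e_t+\alpha\,\partial_\ell b(z_t)+\beta\,\partial_gb(z_t),\qquad e_0=0 .
\]
\end{proposition}

\begin{proof}
Sufficiency follows from Theorem~\ref{clt}. Conversely, suppose that $\pi D^N\Rightarrow\pi D$ and let $s_N\to s$. Since $D$ is continuous, both $\pi D^N_{s_N}$ and $\pi D^N_{s_N}-\pi e^N_{s_N}$ converge in distribution to $\pi D_s$, which forces $\pi e^N_{s_N}\to0$. In the last assertion, $e^N_t$ converges locally uniformly to the $y$-component of $\phi_t'(z_0)(0,\alpha,\beta)$, and \eqref{variational} gives its equation.
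\end{proof}

For example, let $K=1$, $\lambda_i=1$ and $M=N+\lfloor\sqrt N\rfloor$, and start with all stations empty. The hypotheses of \citep{TP} hold with $D^N_0=0$, $\alpha=0$ and $\beta=1$. The proportion $x$ of full stations has drift $(g-x)(1-x)-\ell x$, so the corresponding coordinate of $\dot e_0$ equals $1$. Thus $e\ne0$, and the centering term cannot be dropped.

\section{Extensions}\label{ext}

Assumption 4.1 of \citep{TP} asks only that the distribution of the $r_i$ have a finitely supported limit, and Theorem 6.5 there allows unequal routing probabilities $P_i$ and capacities $K_i\le K$. We cover both by letting every station have its own parameters. Write
\[
\lambda_i=\Lambda_Nw_i,\qquad NP_i=\mathcal P_Np_i,\qquad w_i,p_i\in[0,L].
\]
In the notation of \citep{TP}, $\Lambda_N=P^N_{\max}/R^N_{\max}$, $\mathcal P_N=NP^N_{\max}$ and $w_i=p_i/r_i$. The bound on $w_i$ is the bound on the arrival rates assumed in the Appendix of that paper.

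Now $Y^N_t$ is the empirical measure of the points $(w_i,p_i,K_i,X_i(t))$ in
\[
S=[0,L]^2\times\{(k,n):0\le n\le k\le K\},
\]
and $Z^N_t=(Y^N_t,\Lambda_N,\mathcal P_N,\gamma_N)$. Fix any integer $m\ge2$, and let $\mathcal F$ be the Hilbert space of functions on $S$ that lie in the Sobolev space $H^m$ of each square. We regard measures as elements of the dual $\mathcal F^*$ and take $\HH=\mathcal F^*\times\R^3$, with points $z=(y,\ell,\rho,g)$. A vector $\theta\in\HH$ acts on the measure $y$ by integrating some $f\in\mathcal F$. Put
\[
\Delta^-f=\mathbf 1_{n>0}\,\bigl(f(\cdot,n-1)-f(\cdot,n)\bigr),\qquad
\Delta^+f=\mathbf 1_{n<k}\,\bigl(f(\cdot,n+1)-f(\cdot,n)\bigr),
\]
and $c(z)=g-\int n\,dy$. At the states of the chain, the finite sums \eqref{ba} equal
\begin{equation}\label{bagen}
\begin{aligned}
\theta\cdot b(z)&=\ell\int w\,\Delta^-f\,dy+\rho\,c(z)\int p\,\Delta^+f\,dy,\\
a(z,\theta)&=\ell\int w\,(\Delta^-f)^2\,dy+\rho\,c(z)\int p\,(\Delta^+f)^2\,dy .
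\end{aligned}
\end{equation}
With the integrals read as dual pairings, these formulas define $b$ and $a$ on all of $\HH$. We define $D^N$, $e^N$ and $D$ as before, now with three parameters.

\begin{theorem}\label{cltgen}
In this setting, suppose that $(\Lambda_N,\mathcal P_N,\gamma_N)\to(\Lambda,\mathcal P,\gamma)$ and that $D^N_0\Rightarrow D_0$ in $\mathcal F^*$. Then $\pi(D^N-e^N)\Rightarrow\pi D$ for every bounded linear map $\pi:\mathcal F^*\to\R^d$. If the three parameters converge at rate $o(N^{-1/2})$, then $\pi D^N\Rightarrow\pi D$.
\end{theorem}

The proof, given in the Appendix, consists of checking Proposition~\ref{props}. The choice $\pi y=(y\{n=j\})_{0\le j\le K}$ gives the proportions of stations with $j$ bikes. If the types $(w_i,p_i,K_i)$ lie in a fixed finite set, the hypothesis on $D^N_0$ is ordinary convergence of random vectors.

\section{Conclusion}\label{conc}

The Gaussian fluctuations of this bike sharing model follow from the two transport equations \eqref{transport}, which cancel the two leading terms in the expansion \eqref{key}. The argument uses the model only through Proposition~\ref{props}, so it applies to other finite capacity networks with those properties. Its constants depend on the time horizon, and we make no claim about the steady state.

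\appendix
\section{Appendix}

\begin{proof}[Proof of Theorem~\ref{cltgen}]
Let $E$ be the set of $z$ such that $y$ is a probability measure on $S$, $c(z)\ge0$, and $\ell,\rho,g\in[0,L']$, where $L'$ bounds the three parameter sequences. We use two facts about $H^m$ on a square for $m\ge2$: it embeds compactly and densely in the continuous functions, and $\|f_1f_2\|\le C\|f_1\|\,\|f_2\|$; see \citep[Chapters 4 and 6]{AF}.

By the first fact, measures embed injectively in $\mathcal F^*$, and weak convergence of probability measures on $S$ implies convergence in $\mathcal F^*$. Hence the convex set $E$ is compact. The step $z\mapsto z+\epsilon b(z)$ preserves the total mass and the parameters, and removes at most a fraction $C\epsilon$ of the measure $y$ and of $c(z)$. This proves part (a) of Proposition~\ref{props}.

The types of the stations never change, so the chain reaches finitely many states from any initial one. Each $v$ is a difference of two point masses, and is therefore bounded in $\mathcal F^*$. The sum $\sum_vq(z,v)$ is bounded because $w,p,\ell,\rho$ and $c(z)$ are. This proves (b). The operators $\Delta^\pm$ are bounded on $\mathcal F$, so (c) follows from \eqref{bagen} and the second fact.

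For $z\in E$, the quadratic form $a(z,\cdot)$ is the integral of $(\theta\cdot v)^2$ over bounded vectors $v$ against a positive measure of bounded mass. It is thus given by a nonnegative operator $Q(z)$ of bounded trace. Consequently $W_t=\int_0^tQ(z_s)^{1/2}\,dB_s$, with $B$ a cylindrical Brownian motion, is a continuous $\HH$-valued Gaussian martingale with the required brackets \citep[Chapter 4]{DZ}. The operators $b'(z_s)$ are bounded and continuous in $s$, so \eqref{solution} is again the unique solution of \eqref{OU}.

The proofs of Theorem~\ref{laplace} and of \eqref{moment} use only Proposition~\ref{props} and the smoothness of the flow, and hold unchanged. The proof of Lemma~\ref{noise} involves only scalar projections, and gives $\pi G^N\Rightarrow\pi G$. The conditioning argument in the proof of Theorem~\ref{clt} then gives $(D^N_0,\pi G^N)\Rightarrow(D_0,\pi G)$ with independent components. Applying $\pi$ to the displayed identity in that proof yields the first assertion, and the bound $\sup_{t\le T}|e^N_t|\le C\sqrt N\,|\bar z^N-z_0|$ yields the second.
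\end{proof}

\end{document}
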